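# Every Analyst Gains: Optimal Budget Sharing for Multi-Analyst Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When several analysts use one differentially private data release, they must share one privacy budget. Pujol, Wu, Fain and Machanavajjhala introduced this problem and proved that under their Waterfilling Mechanism no analyst's error rises when others join. That theorem promises no actual gain, and on some workloads Waterfilling provides none.

We show that in a large group every analyst can gain, on every collection of linear workloads, under pure differential privacy. For $k$ analysts of equal weight, a domain of size $n$ and any $\eta\in(0,\frac12]$, we give an efficient mechanism with three properties. It keeps the monotonicity guarantee exactly. It gives each analyst at most $(1-\eta)^{-2}$ times her Waterfilling error. It also gives her at most
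$$\frac{(1+o(1))\ln n}{4\eta(1-\eta)\,k}$$
times the error Waterfilling would give her alone. We prove that this trade-off is optimal among all private mechanisms, including the leading constant, when $\ln n\ll k\le n^{o(1)}$ and $\epsilon\to0$. Without the comparison to Waterfilling, the best possible factor is $\Theta(\min\{1,\ln(1+n/k)/k\})$ for all $k$, $n$ and $\epsilon\le1$.

## 1 Introduction

A statistical agency rarely publishes for a single reader. Planners, researchers and advocacy groups bring different questions to the same confidential table. Differential privacy (DP) [4] lets the agency answer them with a bounded privacy loss $\epsilon$, but the bound applies to all the answers together. Each user therefore wants to know what she gains by contributing her share of $\epsilon$ to a joint release.

### 1.1 The value of sharing a budget

Pujol, Wu, Fain and Machanavajjhala [18] formalized this question. Their main theorem says that the Waterfilling Mechanism is *analyst monotone*: enlarging a group of analysts never increases a member's error.

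Waterfilling merges measurements that several analysts have in common. It performs very well when everyone asks the same query. When the analysts' measurements are linearly independent, it leaves each of them with exactly the error she would have alone. This may look unavoidable, because pure privacy losses add up under composition. We show that it can be avoided once the number of analysts exceeds about $\ln n$.

### 1.2 Contributions

We ask: *how large a gain can be promised to every analyst, whatever the others ask?* The answer involves the function
$$\Lambda(\lambda)=\tfrac12\left(1+\sqrt{2\ln\lambda}\right)^2\left(1+\frac1{2\ln\lambda}\right)=(1+o(1))\ln\lambda,\qquad\lambda\ge2 .$$
For example, $\Lambda(64)<8.5$ and $\Lambda(2^{20})<20.4$.

- We introduce the Pooled Waterfilling Mechanism $\mathrm{PW}_\eta$ (Theorem 3). It is analyst monotone for arbitrary weights. Write $\mathrm{WF}$ for Waterfilling and $s(S)$ for the total weight of a group $S$. Then for all $i\in T\subseteq S$,
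$$\mathrm{Err}_i(\mathrm{PW}_\eta,S)\le\min\left\{\frac1{(1-\eta)^2},\ \frac{\Lambda(n)}{4\eta(1-\eta)}\cdot\frac{s(T)}{s(S)}\right\}\mathrm{Err}_i(\mathrm{WF},T).$$
 The main theorem of [18] is the case $\eta=0$.
- We prove that the trade-off between these two factors is asymptotically optimal, even among mechanisms that are not monotone (Theorem 4).
- For equal weights, we show that the gain also holds against *any* private mechanism an analyst could run alone (Theorem 2). We determine the best factor up to a constant for all $k$ and $n$, and up to $1+o(1)$ when $1\ll\ln(n/k)\ll k$ (Corollary 4).

Our noise distribution is built from the sparse Laplace smoothing of Zou [21]. Section 8 describes this and the other tools we borrow.

## 2 Background

**Data and workloads.** A database is a vector $x\in\mathbb N^n$ of cell counts, with $n\ge2$. Two databases are neighbors if they differ by one in a single cell. A workload is a real matrix $W$ with $n$ columns, and $We_l$ is its $l$th column. We write $|\cdot|$ for the Euclidean norm and $\succeq$ for the positive semidefinite order.

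**Differential privacy.** A mechanism $\mathcal M$ has *privacy loss at most $a$ at cell $l$* if
$$\Pr[\mathcal M(x)\in O]\le e^a\Pr[\mathcal M(x')\in O]$$
for all events $O$ and all neighbors $x,x'$ that differ in cell $l$. It is $\epsilon$-DP if its loss is at most $\epsilon$ at every cell. The losses of independent releases add cell by cell, and post-processing does not increase them.

The Laplace distribution $\mathrm{Lap}(t)$ has variance $2t^2$. Releasing $u\cdot x+\mathrm{Lap}(t)$ has loss at most $|u_l|/t$ at cell $l$.

**Error.** The error of $\mathcal M$ on $W$ is $\sup_x\mathbb E|\mathcal M(x)-Wx|^2$. We write $\mathrm{OPT}(W,\epsilon)$ for its infimum over all $\epsilon$-DP mechanisms.

**Measurement and reconstruction.** Suppose we measure $y=Bx+N$, where $N$ has mean zero and identity covariance. Suppose also that the rows of $W$ lie in the row space of $B$. As in the Matrix Mechanism [11], the least squares answer $WB^+y$ is unbiased. Its error is $\operatorname{tr}(WP^+W^\top)$, where $P=B^\top B$ is the *precision matrix*.

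**Lemma 1.** *Let $P'\succeq cP\succeq0$ with $c>0$, and let the rows of $W$ lie in the range of $P$. Then $\operatorname{tr}(WP'^+W^\top)\le c^{-1}\operatorname{tr}(WP^+W^\top)$.*

*Proof.* The range of $P'$ contains that of $P$. For $q$ in the range of a positive semidefinite matrix $M$, we have $q^\top M^+q=\sup_z(2q\cdot z-z^\top Mz)$. Apply this to each row of $W$, with $M=P'$ and $M=cP$. ∎

## 3 Problem Formulation

### 3.1 Setting

We use the model of [18]. Analyst $i\in[k]$ has a workload $W_i$ and a weight $s_i>0$, and the weights sum to one. A group $S\subseteq[k]$ has weight $s(S)=\sum_{i\in S}s_i$. When run on $S$, a multi-analyst mechanism must answer the workloads of $S$ and be $s(S)\epsilon$-DP. We write $\mathrm{Err}_i(\mathcal M,S)$ for its error on $W_i$.

### 3.2 Desiderata

**Definition 1 (Analyst monotonicity [18]).** A mechanism $\mathcal M$ is analyst monotone if $\mathrm{Err}_i(\mathcal M,S)\le\mathrm{Err}_i(\mathcal M,T)$ whenever $i\in T\subseteq S$.

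The case $T=\{i\}$ is the *Sharing Incentive*, and the case $T=S\setminus\{j\}$ is *Non-Interference*. The third desideratum of [18], *Adaptivity*, asks that the measurements depend on the workloads.

Waterfilling meets all three. It first applies a selection step, such as HDMM [13], to each workload separately. This produces a strategy matrix $A_j$ whose row space contains the rows of $W_j$. As in the analysis of [18], every column of $A_j$ has $\ell_1$ norm one.

Each nonzero row $a$ of $A_j$ belongs to the *bucket* $u=\pm a/\|a\|_\infty$, with the sign chosen to make the first nonzero entry positive. The row contributes $s_j\|a\|_\infty$ to that bucket. The *level* $w_u(S)$ is the total contribution from the members of $S$. Thus
$$\sum_u w_u(S)\,|u_l|=s(S)\quad\text{for every cell }l.\tag{1}$$
Waterfilling measures $w_u(S)\,u\cdot x+\mathrm{Lap}(1/\epsilon)$ for every bucket and applies least squares. Its precision matrix is
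$$P^{\mathrm{WF}}_S=\frac{\epsilon^2}{2}\sum_u w_u(S)^2\,uu^\top.\tag{2}$$
In [18], rows pointing in opposite directions stay in separate buckets. Merging them can only increase the precision, so our upper bounds also hold against that version.

**Theorem 1 (Pujol et al. [18]).** *Waterfilling is analyst monotone.*

**Example 1.** Let $n=2^{20}$ and $\epsilon=1$. One thousand analysts of equal weight each ask one query with entries $\pm1$, and the queries are linearly independent. Each query serves as its own strategy. Alone, an analyst has error $2\cdot10^6$. By (2), her Waterfilling error in the full group is still $2\cdot10^6$. Adding Laplace noise to every cell gives error $2n$, which is slightly worse.

### 3.3 Problem Statement

**Problem 1.** Design an analyst monotone mechanism that, on every instance, reduces every analyst's stand-alone error by as large a factor as possible. Determine how this factor changes if the mechanism must also stay close to Waterfilling for every analyst.

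## 4 Noise Design

We need noise whose privacy loss depends on Euclidean column norms, as for Gaussian noise, but which satisfies pure DP. The next lemma is the Gaussian case of Zou's smoothing principle [21]. We include a proof with the constants we use.

**Lemma 2.** *Let $b\ge1$ and $\beta=b^{-2}e^{-b^2/2}$. Let $\xi\in\mathbb R^n$ have independent coordinates, each drawn from $\mathrm{Lap}(1)$ with probability $\beta/2$ and zero otherwise, so that its covariance is $\beta I$. Let $H$ have $n$ columns of Euclidean norm at most one, and let $g$ be an independent standard Gaussian vector. Then for every cell $l$ and real $a$, shifting $g+H\xi$ by $aHe_l$ changes the probability of any event by a factor of at most $e^{(b+1)|a|}$.*

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $h$ be the convolution of $\varphi$ with the $\mathrm{Lap}(1)$ density, so that $|h'|\le h$. Put $p=\beta/2$ and $f=(1-p)\varphi+ph$.

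We claim that $|f'|\le(b+1)f$. By symmetry it suffices to consider $z\ge0$, where
$$|f'(z)|-(b+1)f(z)\le(1-p)(z-b-1)\varphi(z)-pb\,h(z).$$
This settles the case $z\le b+1$. If $y=z-b-1>0$, then
$$pb\,h(z)\ge\frac{pb}2\int_0^\infty\varphi(z-t)e^{-t}\,dt=\frac{pb}2\,e^{1/2-z}\,\Phi(z-1)\ge0.2\,e^{1/2-z}\,\frac{e^{-b^2/2}}b,$$
because $\Phi(1)>0.8$. On the other hand,
$$y\varphi(z)=e^{1/2-z}\,y\varphi(b+y)\le e^{1/2-z}\varphi(b)\,ye^{-by}\le e^{1/2-z}\,\frac{\varphi(b)}{eb}\le0.15\,e^{1/2-z}\,\frac{e^{-b^2/2}}b.$$
The claim follows.

Now let $c=He_l$. Since $I\succeq cc^\top$, the vector $g+H\xi$ is distributed as $(g_0+\xi_l)c$ plus an independent vector, where $g_0$ is a standard normal scalar. The shift in the statement amounts to shifting $g_0+\xi_l$ by $a$. That variable has density $f$, and $\ln f$ is $(b+1)$-Lipschitz. ∎

Monotonicity compares actual errors, so an upper bound on the covariance is not enough. We pad the noise to make its covariance exactly the identity.

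**Lemma 3.** *For every matrix $G$ with $n$ columns, there is a random vector $N_G$ with mean zero and identity covariance such that $Gx+N_G$ has privacy loss at most $\sqrt{2\Lambda(n)}\,|Ge_l|$ at each cell $l$.*

*Proof.* Use Lemma 2 with $b=\sqrt{2\ln n}$, so that $\beta n=b^{-2}$. Let $H$ be $G$ with its nonzero columns scaled to unit length. Then $HH^\top\preceq nI$. Draw an independent Gaussian $g'$ with mean zero and covariance $\beta(nI-HH^\top)$, and set
$$N_G=\frac{g+H\xi+g'}{\sqrt{1+\beta n}}.$$
Its covariance is $I$. Changing cell $l$ by one corresponds to a shift with $|a|=\sqrt{1+\beta n}\,|Ge_l|$ in Lemma 2. Finally, $(b+1)\sqrt{1+b^{-2}}=\sqrt{2\Lambda(n)}$. ∎

## 5 Adapting Existing Mechanisms

We first address the first half of Problem 1, by adapting Gaussian factorization mechanisms to a group of analysts. Put $F(\lambda)=\Lambda(\lambda)$ for $\lambda\ge2$ and $F(\lambda)=\lambda$ for $\lambda<2$. Then $F(\lambda)=O(\ln(1+\lambda))$ for all $\lambda>0$.

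**Theorem 2.** *Let all weights be $1/k$. Let each analyst $i$ choose any $(\epsilon/k)$-DP mechanism for $W_i$, and let $E_i$ be its error. There is an analyst monotone mechanism $\mathcal M$ with $\mathrm{Err}_i(\mathcal M,\{i\})=E_i$ and*
$$\mathrm{Err}_i(\mathcal M,[k])\le\min\left\{1,\ e^{\epsilon/k}\,\frac{F(n/k)}k\right\}E_i\qquad\text{for every }i.$$

We first reduce arbitrary mechanisms to additive noise, following Bhaskara et al. [1]. This gives a lower bound on $E_i$, which we then compare with the error of a joint release.

**Lemma 4.** *Let $\mathcal M$ be an $\epsilon$-DP mechanism for a workload $Q$. For all $\epsilon_1>\epsilon$ and $\delta>0$, there is a random vector $Z$ with the following properties.*

1. *$\Pr[Z\pm Qe_l\in O]\le e^{\epsilon_1}\Pr[Z\in O]$ for all cells $l$ and events $O$.*
2. *For every set $J$ of rows, $\mathbb E|Z_J|^2$ is at most $\delta$ plus the error of $\mathcal M$ on those rows.*

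*Proof.* Let $X\in\mathbb Z^n$ have independent coordinates with $\Pr[X_l=j]\propto e^{-(\epsilon_1-\epsilon)|j-D|}$, where $D$ is a large integer. Let $X_+$ be its coordinatewise positive part, and put $Z=\mathcal M(X_+)-QX$. Reindexing gives
$$\Pr[Z\pm Qe_l\in O]=\sum_x\Pr[X=x\pm e_l]\,\Pr[\mathcal M((x\pm e_l)_+)-Qx\in O].$$
Replacing $x\pm e_l$ by $x$ costs a factor of at most $e^{\epsilon_1-\epsilon}$ in the first probability and $e^\epsilon$ in the second. This proves property 1.

For property 2, write $Z=(\mathcal M(X_+)-QX_+)+Q(X_+-X)$. The last term tends to zero in $L^2$ as $D\to\infty$. ∎

Define the semidefinite program
$$\gamma(W)=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq(We_l)(We_l)^\top\text{ for all }l\}.$$
For an optimal $\Sigma$, put $L=\Sigma^{1/2}$ and $R=L^+W$. Then $W=LR$, the columns of $R$ have norm at most one, and $\|L\|_F^2=\gamma(W)$. Taking traces in the constraints gives $\|W\|_F^2\le n\gamma(W)$.

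Lower bounds in terms of this quantity appear in [6, 16]. We need the following version for pure DP.

**Lemma 5.** *$\mathrm{OPT}(W,\epsilon)\ge2e^{-\epsilon}\gamma(W)/\epsilon^2$.*

*Proof.* Take a mechanism of finite error and let $Z$ be given by Lemma 4. Fix a vector $y$ and a cell $l$ with $\Delta=|y\cdot We_l|>0$, and put $Y=y\cdot Z$. For every integer $j\ge1$, applying property 1 $j$ times gives
$$\Pr[Y\ge j\Delta]\ge e^{-\epsilon_1j}\Pr[Y\ge0],\qquad\Pr[Y\le-j\Delta]\ge e^{-\epsilon_1j}\Pr[Y\le0].$$
Hence $\Pr[|Y|\ge t\Delta]\ge e^{-\epsilon_1(t+1)}$ for all real $t>0$. Integrating against $2t\,dt$ gives $\mathbb EY^2\ge2e^{-\epsilon_1}\Delta^2/\epsilon_1^2$. Therefore
$$\mathbb E\,ZZ^\top\succeq2e^{-\epsilon_1}\epsilon_1^{-2}\,(We_l)(We_l)^\top\quad\text{for every }l.$$
It follows that $\mathbb E|Z|^2\ge2e^{-\epsilon_1}\gamma(W)/\epsilon_1^2$. Now let $\epsilon_1\to\epsilon$ and $\delta\to0$. ∎

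*Proof of Theorem 2.* Write $W_i=L_iR_i$ as above, and put $\gamma_i=\gamma(W_i)$. Lemma 5 gives
$$k^2\gamma_i/\epsilon^2\le\tfrac12e^{\epsilon/k}E_i.\tag{3}$$
We define a joint release for a group $S$ of size $m$.

Suppose first that $n/k\ge2$. Let $H$ be the vertical stack of the matrices $R_j/\sqrt m$ for $j\in S$. Its columns have norm at most one. With $b=\sqrt{2\ln(n/k)}$ in Lemma 2, release
$$Hx+\frac{(b+1)k}{m\epsilon}\,(g+H\xi).$$
This is $(m\epsilon/k)$-DP. Analyst $i$ multiplies her block by $\sqrt m\,L_i$. By (3), her error is
$$\frac{(b+1)^2k^2}{\epsilon^2}\left(\frac{\gamma_i}m+\frac{\beta\|W_i\|_F^2}{m^2}\right)\le c(m)E_i,\qquad c(m)=e^{\epsilon/k}\,\frac{(b+1)^2}2\left(\frac1m+\frac{\beta n}{m^2}\right).$$

If $n/k<2$, add $\mathrm{Lap}(k/(m\epsilon))$ to every cell instead. The error is $2k^2\|W_i\|_F^2/(m\epsilon)^2\le c(m)E_i$, now with $c(m)=e^{\epsilon/k}n/m^2$.

In both cases the exact error and $c(m)$ are nonincreasing in $m$. Also $c(1)>1$ and $c(k)=e^{\epsilon/k}F(n/k)/k$. Let $\mathcal M$ run the analysts' own mechanisms independently when $c(m)>1$, and use the joint release otherwise. The error of analyst $i$ depends on the group only through $m$. It equals $E_i$ before the switch, and afterwards it is nonincreasing and at most $c(m)E_i\le E_i$. ∎

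This mechanism does not exploit agreement between analysts. If they all ask the same query, its error can be far larger than that of Waterfilling. The next mechanism keeps both benefits.

## 6 The Pooled Waterfilling Mechanism

Modify Example 1 so that half of the analysts ask one common query. That query fills a deep bucket, which Laplace noise serves well. The other five hundred queries lie in shallow buckets, and it is much cheaper to measure them together using Lemma 3.

Splitting the budget between deep and shallow buckets raises two difficulties. The shallow buckets use a different fraction of the budget at each cell. Also, a newcomer can turn a shallow bucket into a deep one, and so remove budget from those that remain. We handle both by giving each bucket a precision that depends only on its own level and the weight of the group.

**Algorithm 1 ($\mathrm{PW}_\eta$ on a group $S$).** Fix $\eta\in[0,\frac12]$ and put $\kappa=4\eta(1-\eta)/\Lambda(n)$.

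1. **Select.** Compute the strategies $A_j$, $j\in S$, as Waterfilling does.
2. **Collect.** For each bucket of level $w_u(S)>0$, put
$$p_u(S)=\frac{\epsilon^2}2\max\left\{(1-\eta)^2w_u(S)^2,\ \kappa\,s(S)\,w_u(S)\right\}.\tag{4}$$
 Call $u$ *deep* if the first term attains the maximum, and *shallow* otherwise.
3. **Measure.** For each deep bucket, measure $\sqrt{p_u(S)}\,u\cdot x+\mathrm{Lap}(1/\sqrt2)$. Let $G$ have the rows $\sqrt{p_u(S)}\,u$ for the shallow buckets, and measure $Gx+N_G$. Draw these noises independently.
4. **Reconstruct.** Answer each workload by least squares from all the measurements.

After selection, the algorithm uses polynomially many real arithmetic operations and Gaussian, Laplace and Bernoulli samples. When $\eta=0$, every bucket is deep and the algorithm is Waterfilling.

**Theorem 3 (Main theorem).** *For all workloads, all weights and all $\eta\in[0,\frac12]$, the following hold.*

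1. *On each group $S$, the mechanism $\mathrm{PW}_\eta$ is $s(S)\epsilon$-DP.*
2. *$\mathrm{PW}_\eta$ is analyst monotone.*
3. *For all $i\in T\subseteq S$,*
$$\mathrm{Err}_i(\mathrm{PW}_\eta,S)\le\min\left\{\frac1{(1-\eta)^2},\ \frac{\Lambda(n)}{4\eta(1-\eta)}\cdot\frac{s(T)}{s(S)}\right\}\mathrm{Err}_i(\mathrm{WF},T),$$
 *where the second term is $+\infty$ if $\eta=0$.*

We first bound the privacy loss cell by cell. We then compare precisions bucket by bucket.

**Lemma 6.** *The measurements of Algorithm 1 have privacy loss at most $s(S)\epsilon$ at every cell.*

*Proof.* Fix a cell $l$. Put $\sigma=s(S)$ and $t=\sum_{u\text{ shallow}}w_u(S)|u_l|$.

A deep bucket has loss at most $\sqrt{2p_u(S)}\,|u_l|=(1-\eta)\epsilon\,w_u(S)|u_l|$. By (1), the deep buckets together have loss at most $(1-\eta)(\sigma-t)\epsilon$.

Since $|u_l|\le1$,
$$|Ge_l|^2=\frac{\epsilon^2\kappa\sigma}2\sum_{u\text{ shallow}}w_u(S)\,u_l^2\le\frac{\epsilon^2\kappa\sigma t}2.$$
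By Lemma 3 and the AM–GM inequality, the shallow buckets together have loss at most
$$\epsilon\sqrt{\Lambda(n)\kappa\sigma t}=2\epsilon\sqrt{\eta\sigma\cdot(1-\eta)t}\le\epsilon\bigl(\eta\sigma+(1-\eta)t\bigr).$$
The two bounds sum to $\sigma\epsilon$. ∎

**Lemma 7.** *Let $T\subseteq S$ be nonempty, and set $p_u=0$ for empty buckets. For every bucket $u$,*
$$p_u(S)\ge p_u(T)\qquad\text{and}\qquad p_u(S)\ge\max\left\{(1-\eta)^2,\ \kappa\,\frac{s(S)}{s(T)}\right\}\frac{\epsilon^2}2\,w_u(T)^2.$$

*Proof.* We have $w_u(S)\ge w_u(T)$ and $s(S)\ge s(T)$. By (4), this gives the first inequality and the bound with $(1-\eta)^2$.

Some cell has $|u_l|=1$, so (1) gives $w_u(T)\le s(T)$. Hence $w_u(S)\ge w_u(T)\ge w_u(T)^2/s(T)$. Substituting this in the second term of (4) gives the remaining bound. ∎

*Proof of Theorem 3.* Part 1 follows from Lemma 6 by post-processing.

Whichever buckets are deep, the full noise vector has mean zero and identity covariance. The error of analyst $i$ is therefore exactly $\operatorname{tr}(W_iP_S^+W_i^\top)$, where
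$$P_S=\sum_up_u(S)\,uu^\top.$$
Lemma 7 and (2) give
$$P_S\succeq P_T\qquad\text{and}\qquad P_S\succeq\max\left\{(1-\eta)^2,\ \kappa\,\frac{s(S)}{s(T)}\right\}P_T^{\mathrm{WF}}.$$
For $i\in T$, the ranges of $P_T$ and $P_T^{\mathrm{WF}}$ contain the rows of $A_i$, and hence those of $W_i$. Lemma 1 now gives parts 2 and 3. ∎

**Corollary 1.** *Pooled Waterfilling satisfies the Sharing Incentive and Non-Interference, and it is adaptive whenever its selection step is.*

**Corollary 2.** *With equal weights, $\mathrm{PW}_{1/2}$ gives every analyst at most $4$ times her Waterfilling error in the full group. It also gives her at most $\Lambda(n)/k$ times her stand-alone Waterfilling error.*

In Example 1, every analyst's error falls from $2\cdot10^6$ to less than $4.1\cdot10^4$. The same 49-fold reduction of the stand-alone error holds for any thousand workloads on that domain.

## 7 Optimality

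Throughout this section the weights are equal. Each analyst asks one query with entries $\pm1$, which serves as its own strategy. Her stand-alone Waterfilling error is $E=2k^2/\epsilon^2$.

**Theorem 4.** *Let $k$, $n$ and $\epsilon\le1$ vary so that $\ell=\ln(n/k)\to\infty$ and $\ell=o(k)$.*

*(a) There are instances on which every $\epsilon$-DP mechanism gives some analyst error at least $(1-o(1))\frac\ell kE$.*

*(b) Fix $\eta\in(0,\frac12]$ and suppose also that $\epsilon\to0$. There are instances with the following property. If an $\epsilon$-DP mechanism gives every analyst $i$ error at most $(1-\eta)^{-2}\mathrm{Err}_i(\mathrm{WF},[k])$, then it gives some analyst error at least*
$$(1-o(1))\,\frac{\ell}{4\eta(1-\eta)\,k}\,E.$$

We first construct $d$ queries whose columns have a large convex hull. We then show that answering them accurately forces heavy tails on the error of one further query. Write
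$$K(\rho,\theta)=\{a\in\mathbb R^d:\ |a|\le\rho,\ \|a\|_\infty\le\theta\}.$$

We use the $\varepsilon$-net theorem [9, 2] in the following form. For every finitely supported probability measure on $\mathbb R^d$ and every $p\in(0,\frac12)$, some set of at most $C_1(d/p)\ln(1/p)$ points of its support meets every closed halfspace of measure at least $p$. Here $C_1$ is an absolute constant.

**Lemma 8.** *Let $\delta\in(0,1)$ and $\theta=\sqrt{\delta/8}$. If $N/d$ is large enough in terms of $\delta$, there are $v_1,\dots,v_N\in\{\pm1\}^d$ whose convex hull contains $K(\rho,\theta)$, where $\rho^2=2(1-\delta)\ln(N/d)$.*

*Proof.* Fix $a\in K(\rho,\theta)$ and a closed halfspace $O$ containing $a$. Let $\nu_a$ be the product measure on $\{\pm1\}^d$ with mean $a$. We bound the uniform measure $\nu_0(O)$ from below.

For some $y\ne0$, the halfspace $O$ contains every $v$ with $Y=y\cdot(v-a)\ge0$. Under $\nu_a$, each $v_i-a_i$ is centered, is bounded by $3/2$, and has variance at least $3/4$. Its fourth moment is thus at most three times its squared variance. By independence, $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Since $\mathbb E\max(Y,0)=\mathbb E|Y|/2$, the Cauchy–Schwarz inequality gives $\nu_a(O)\ge1/12$.

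The log-likelihood ratio of $\nu_a$ to $\nu_0$ is
$$J(v)=\sum_i\left(\tfrac12\ln(1-a_i^2)+v_i\operatorname{artanh}a_i\right).$$
We have $\ln(1-a_i^2)\le-a_i^2$ and $|\operatorname{artanh}a_i|\le|a_i|/(1-\theta^2)$. So under $\nu_a$, the mean of $J$ is at most $(\frac12+2\theta^2)\rho^2$ and its variance is at most $2\rho^2$. By Chebyshev's inequality, $J$ exceeds its mean by more than $7\rho$ with probability below $1/24$. Hence
$$\nu_0(O)=\mathbb E_{\nu_a}[e^{-J}\mathbf 1_O]\ge\tfrac1{24}\exp\left(-(\tfrac12+2\theta^2)\rho^2-7\rho\right).$$
Since $(\frac12+2\theta^2)\rho^2\le(1-\delta/2)\ln(N/d)$, this is at least $p=(N/d)^{-(1-\delta/4)}$ for large $N/d$.

For this $p$ and large $N/d$, the net theorem applied to $\nu_0$ supplies at most $N$ sign vectors. They meet every closed halfspace that contains a point of $K(\rho,\theta)$. By separation, their convex hull contains $K(\rho,\theta)$. Repeat vectors if necessary to obtain exactly $N$. ∎

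**Lemma 9.** *Suppose the convex hull of $v_1,\dots,v_N\in\{\pm1\}^d$ contains $K=K(\rho,\theta)$, and $d'=d-1-\rho^2/\theta^2>0$. Let $Z=(Z_0,Z')\in\mathbb R\times\mathbb R^d$ satisfy $\mathbb E|Z'|<\infty$ and*
$$\Pr[Z+(\pm1,v_j)\in O]\le e^{\epsilon_1}\Pr[Z\in O]\quad\text{for all }j\text{ and }O.$$
*Let $Y=Z'+\tau g$, where $\tau>0$ and $g$ is an independent standard Gaussian vector. Put $r=\mathbb E|Y|$ and $\epsilon_2=\epsilon_1+d/(2\tau^2)$. Then for every integer $m\ge1$,*
$$\Pr[|Z_0|\ge m]\ge e^{-\epsilon_2m}\left(1+\frac{m\rho}r\right)^{d'}.\tag{5}$$

*Proof. Step 1: shifts by points of $K$.* Let $\varphi_\tau$ be the density of $\tau g$. For integers $m\ge0$, put
$$f_m(y)=\mathbb E\left[\mathbf 1\{Z_0\ge m\}\,\varphi_\tau(y-Z')\right].$$
This is the density of $Y$ on the event $Z_0\ge m$. The hypothesis gives $f_{m+1}(y)\ge e^{-\epsilon_1}f_m(y-v_j)$ for all $y$ and $j$.

Write $a\in K$ as the mean of a random vector $v$ taking values among the $v_j$. Then $\mathbb E|a-v|^2\le d$. Jensen's inequality gives, for every $z$,
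$$\mathbb E_v\,\varphi_\tau(z+a-v)\ge e^{-d/(2\tau^2)}\varphi_\tau(z).$$
Thus $f_{m+1}(y+a)\ge e^{-\epsilon_1}\mathbb E_vf_m(y+a-v)\ge e^{-\epsilon_2}f_m(y)$. Iterating,
$$f_m(y+ma)\ge e^{-\epsilon_2m}f_0(y)\quad\text{for all }y\text{ and all }a\in K.\tag{6}$$

*Step 2: a map that expands volume.* Let $y$ have no zero coordinate. Let $\psi(y)$ be $\mu y$ with each coordinate clipped to $[-\theta,\theta]$, where $\mu=\mu(y)>0$ is chosen so that $|\psi(y)|=\rho$. Since $\rho<\theta\sqrt d$, this $\mu$ exists, is unique and is continuous in $y$. Also $\mu\ge\rho/|y|$.

The point $\psi(y)$ maximizes $a\cdot y-|a|^2/(2\mu)$ over $[-\theta,\theta]^d$ and has norm $\rho$. It therefore maximizes $a\cdot y$ over $K$. Consequently $(\psi(y)-\psi(y'))\cdot(y-y')\ge0$, and the map $\Psi(y)=y+m\psi(y)$ is injective.

Let $U=\{i:\mu|y_i|<\theta\}$. It has at least $d-\rho^2/\theta^2$ elements. On these coordinates,
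$$\psi(y)_U=\rho_U\,\frac{y_U}{|y_U|},\qquad\text{where }\rho_U^2=\rho^2-\theta^2(d-\#U).$$
An equality $\mu|y_i|=\theta$ forces $\rho_U^2y_i^2=\theta^2|y_U|^2$ with $i\notin U$. Such points lie in finitely many quadrics, which have measure zero.

On the remaining open set, $U$ and the clipped coordinates of $\psi$ are locally constant. There the derivative of $\psi$ is $\mu$ times an orthogonal projection of rank $\#U-1\ge d'$. Hence
$$\det D\Psi(y)\ge(1+m\rho/|y|)^{d'}.$$

*Step 3: change of variables.* Using (6) with $a=\psi(y)$,
$$\Pr[Z_0\ge m]\ge\int f_m(\Psi(y))\det D\Psi(y)\,dy\ge e^{-\epsilon_2m}\,\mathbb E\left[\mathbf 1\{Z_0\ge0\}\left(1+\frac{m\rho}{|Y|}\right)^{d'}\right].$$
The same bound holds for $-Z_0$, by using the shifts $(-1,v_j)$. Add the two bounds. The function $t\mapsto(1+m\rho/t)^{d'}$ is convex on $(0,\infty)$, so Jensen's inequality gives (5). ∎

*Proof of Theorem 4.* The case $\eta=\frac12$ of (b) follows from (a), so in (b) we assume $\eta<\frac12$. Put $\omega=1$ in (a) and $\omega=\eta/(1-\eta)$ in (b). Let $d=\lfloor\omega k\rfloor$ and $N=\lfloor n/2\rfloor$. Fix $\delta\in(0,1)$ and take the vectors of Lemma 8. Then
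$$\rho^2=(2+o(1))(1-\delta)\ell\qquad\text{and}\qquad d'=(1-o(1))d.$$

Let $Q$ have the $2N$ columns $(\pm1,v_j)$, with one column repeated if $n$ is odd. Call its rows $q_0,q_1,\dots,q_d$. For $1\le i\le d$, analyst $i$ asks $q_i$. The other $k-d$ analysts ask $q_0$.

Consider any sequence of mechanisms as in the statement. Let $V$ be the largest error among the first $d$ analysts. We may assume that $V$ is finite. As the estimate of $q_0\cdot x$, use the constant zero in (a) and the last analyst's answer in (b).

Apply Lemma 4 with $\epsilon_1=(1+\delta)\epsilon$ and additive slack one. Then apply Lemma 9 with $\tau^2=d/(2\delta\epsilon)$, so that $\epsilon_2=(1+2\delta)\epsilon$. Put $\alpha=\rho d'/r$. Since $r^2\le\mathbb E|Y|^2\le d(V+1+\tau^2)$,
$$V+1+\tau^2\ge\frac{\rho^2d'^2}{d\,\alpha^2}=(1-o(1))(1-\delta)\,\frac{2\omega k\ell}{\alpha^2}.\tag{7}$$
Here $1+\tau^2=o(k\ell/\epsilon^2)$, because $\epsilon\le1$ and $\ell\to\infty$. It remains to bound $\alpha$.

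*Part (a).* The left side of (5) is at most one. Taking $m=1$ gives
$$\alpha\le d'\left(e^{\epsilon_2/d'}-1\right)=(1+o(1))(1+2\delta)\epsilon.\tag{8}$$
By (7),
$$V\ge(1-o(1))\,\frac{1-\delta}{(1+2\delta)^2}\cdot\frac\ell kE.$$

*Part (b).* The bucket of $q_0$ has level at least $1-\omega$. By (2) and Lemma 1, Waterfilling answers $q_0$ with error at most $2/((1-\omega)\epsilon)^2$. Since $(1-\eta)(1-\omega)=1-2\eta$, the hypothesis gives
$$\mathbb E(\epsilon Z_0)^2\le\frac2{(1-2\eta)^2}+\epsilon^2.$$
The bound (8) holds here too, so $\alpha/\epsilon$ is bounded. Pass to any subsequence along which it converges, and call the limit $\alpha_*$. For fixed $t>0$, take $m=\lceil t/\epsilon\rceil$ in (5). Since $\epsilon\to0$ and $d'\to\infty$,
$$\liminf\Pr[\epsilon|Z_0|\ge t]\ge e^{-(1+2\delta-\alpha_*)t}.$$
Fatou's lemma now gives
$$\int_0^\infty2t\,e^{-(1+2\delta-\alpha_*)t}\,dt\le\frac2{(1-2\eta)^2}.$$
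This forces $1+2\delta-\alpha_*\ge1-2\eta$. Hence $\limsup\alpha/\epsilon\le2\eta+2\delta$, and (7) gives
$$V\ge(1-o(1))\,\frac{(1-\delta)\,\omega}{(2\eta+2\delta)^2}\cdot\frac\ell kE.$$
As $\delta\to0$, the coefficient tends to $\omega/(4\eta^2)=1/(4\eta(1-\eta))$.

In both parts, letting $\delta$ tend to zero slowly enough completes the proof. ∎

**Corollary 3.** *Suppose $\ln n=o(k)$, $k\le n^{o(1)}$ and $\epsilon\to0$, and fix $\eta\in(0,\frac12]$. Consider the mechanisms that stay within a factor $(1-\eta)^{-2}$ of Waterfilling for every analyst. Among them, $\mathrm{PW}_\eta$ has the smallest worst-case ratio of error in the full group to stand-alone Waterfilling error, up to a factor $1+o(1)$.*

*Proof.* In this range $\ell=(1-o(1))\Lambda(n)$. Compare Theorem 4(b) with Theorem 3 for $T=\{i\}$ and $S=[k]$. ∎

Since $\eta$ can be arbitrarily small, a mechanism that is never worse than Waterfilling cannot guarantee the ratio $O(\ln n/k)$ in this range. Some loss on the instances that suit Waterfilling is therefore necessary.

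Finally, let $\Gamma(k,n,\epsilon)$ be the infimum of the factors $c$ with the following property: for any $k$ workloads on $n$ cells, some $\epsilon$-DP mechanism gives each analyst $i$ error at most $c\cdot\mathrm{OPT}(W_i,\epsilon/k)$.

**Corollary 4.** *For all $k\ge1$, $n\ge2$ and $\epsilon\le1$,*
$$\Gamma(k,n,\epsilon)=\Theta\left(\min\left\{1,\ \frac{\ln(1+n/k)}k\right\}\right),$$
*with absolute constants. If $\ln(n/k)\to\infty$ and $\ln(n/k)=o(k)$, then $\Gamma=(1+o(1))\ln(n/k)/k$. Analyst monotone mechanisms attain both bounds.*

*Proof.* For the upper bounds, apply Theorem 2 with $E_i$ arbitrarily close to $\mathrm{OPT}(W_i,\epsilon/k)$. A sign query $q$ has $\mathrm{OPT}(q,\epsilon/k)\le E$, so Theorem 4(a) gives the asymptotic lower bound.

For the uniform lower bound, let $V(k,n)$ be $\epsilon^2$ times the least achievable maximum error on the worst instance of $k$ sign queries. It suffices to show that $V(k,n)=\Omega(\min\{k^2,\,k\ln(1+n/k)\})$.

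Repeating rows or columns shows that $V$ is nondecreasing in both arguments. Lemma 5 gives $V\ge2/e$. There is also an absolute constant $C\ge1$ such that
$$V(d,n')\ge d\ln(n'/d)\quad\text{whenever }C\le\ln(n'/d)\le d/C.$$
Otherwise, counterexamples with $C\to\infty$ would contradict Theorem 4(a).

Put $d=\min\{k,\lfloor ne^{-C}\rfloor\}$. If $d<2C^2$, then $k$ or $n$ is bounded. The target is at most $\min\{k^2,n\}$, so $V\ge2/e$ suffices. Otherwise take $n'=\min\{n,\lfloor de^{d/C}\rfloor\}$, which gives
$$V(k,n)\ge d\,\min\{\ln(n/d),\ d/(2C)\}.$$
If $d=k$, this has the required order. If $d<k$, it is $\Omega(n)$, and $n\ge k\ln(1+n/k)$. ∎

## 8 Related Work

The model, the desiderata and the bucket construction come from Pujol et al. [18]. Later work treats queries that arrive online [17], and analysts who are trusted to different degrees [19, 20]. We know of no earlier mechanism in the model of [18] that guarantees a strict gain to every analyst on all workloads.

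Hardt and Talwar [8] found the order of the optimal error for random sign queries, and De [3] studied such lower bounds for integer databases. The order of magnitude in Theorem 4(a) goes back to that work. Our argument adds the leading constant and the trade-off in part (b). Nikolov, Talwar and Zhang [15] showed that the optimal errors for one workload under pure and approximate DP differ by polylogarithmic factors. Their result concerns total error, and it does not address monotonicity or individual guarantees.

Zou [21] introduced sparse Laplace smoothing to obtain, efficiently, the pure-DP rate that Fitzsimons [7] had proved for statistical queries. Those papers consider databases of bounded size, while our error is a supremum over all databases. We claim no novelty for the smoothing in Lemma 2. Our contribution on the algorithmic side is its use for budget sharing, and in particular the allocation rule (4).

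Lemma 8 is a version, with an explicit constant, of known inclusions for random sign polytopes [5, 12]. The approach through halfspace depth and nets also appears in [10, 14].

## 9 Future Work

Our trade-off is exact when $\ln n\ll k\le n^{o(1)}$ and $\epsilon\to0$. For larger $k$, the upper bound in Theorem 3 has $\ln n$ where the lower bound has $\ln(n/k)$. Theorem 2 closes this gap only when closeness to Waterfilling is not required. Our sharp constants concern general linear workloads, and restricted families such as marginals may allow better ones. We have not evaluated the mechanisms experimentally or considered finite-precision implementations.

## 10 Conclusion

Sharing a pure privacy budget among many analysts can reduce everyone's error by a factor of about $k/\ln n$, even when their workloads have nothing in common. Pooled Waterfilling achieves this while remaining exactly analyst monotone and within a chosen factor of Waterfilling. In the range of Corollary 3, no private mechanism offers an asymptotically better trade-off.
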